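# Which Distances Can Replace the MMD in the Kernel Cumulative Sum Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kernel CUSUM of Flynn and Yoo compares blocks of two observations with two reference samples. With a bounded kernel, it detects every change of size $\varepsilon$ in Maximum Mean Discrepancy (MMD) with delay $O(\varepsilon^{-4}\log\gamma)$, where $\gamma$ is the mean time to false alarm. We ask how far this guarantee extends, as $\gamma\to\infty$, when the increment is an arbitrary function of a block of fixed length and the MMD is replaced by the distance generated by a countable, uniformly bounded class of functions. The exponent 4 cannot be lowered, and it is attainable if and only if the distance is dominated by the MMD of a bounded kernel. For a class of sets of VC dimension $v$, we construct an increment of degree $v+2$ with delay $O(\varepsilon^{-(4v+4)}\log\gamma)$, and we show that this degree is optimal in the worst case. For half-spaces in $\mathbb R^D$ and any fixed block length of at least $D+2$, the optimal exponent is exactly $2D+4$. In particular it is 6 for the Kolmogorov–Smirnov distance. The delay lower bounds also hold for arbitrary detectors if the distributions may vary from block to block.

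## I. Introduction

This work concerns online detection of a change in a data stream when the only knowledge of the normal regime is a supply of reference samples. The Kernel Cumulative Sum (KCUSUM) algorithm of Flynn and Yoo [1] handles this by running Page's recursion [2] on an unbiased estimate of the squared MMD [4]. It reads the data in small blocks and carries a single number from one block to the next. Its guarantees require only that the change be large enough in MMD.

A user may care about a different distance, such as the largest change in the probability of a half-line or a half-space. Shekhar and Ramdas [5] observe that it is not clear how to carry the KCUSUM over to the Kolmogorov–Smirnov distance. They treat that distance with a different detector, which uses the whole history. We ask what the design of [1] can achieve when its increment is chosen freely.

We obtain three results. Each concerns the coefficient of $\log\gamma$ in the worst-case delay, for blocks of a given length $m$ and a distance generated by a countable, uniformly bounded class.

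1. **Kernels are necessary for the bound of [1]** (Theorem IV.2). For fixed $m\ge2$ the coefficient is never $o(\varepsilon^{-4})$. It is $O(\varepsilon^{-4})$ exactly when a bounded kernel has an MMD that dominates the distance.
2. **Every VC class can be handled, at a slower rate** (Theorem V.1 and Corollary V.3). If the VC dimension is $v$ and $m\ge v+2$, it suffices to let $v$ points of the block choose the kernel. The increment is then a sum of functions of $v+2$ points.
3. **Half-spaces show that the loss is real** (Theorem VI.2). In $\mathbb R^D$, sums of bounded functions of $D+1$ points do not suffice. For fixed $m\ge D+2$, the best coefficient has order $\varepsilon^{-(2D+4)}$. With the block length $m=2$ of [1], no increment gives a logarithmic delay when $D\ge3$ and $\varepsilon\le1/2$.

Section II defines the algorithms and performance measures, and Section III reviews distances and related work. Section IV proves a general lower bound and the first result. Sections V and VI prove the second and third.

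## II. Block Cumulative Sum algorithms

Let $\mathcal X$ be a measurable space with measurable singletons. Let $\mathcal F$ be a countable, uniformly bounded class of measurable functions on $\mathcal X$, not all constant, and define

$$d(p,q)=\sup_{f\in\mathcal F}\Big|\int f\,dq-\int f\,dp\Big|.$$

At time $i$ we receive an observation $x_i$ and a reference sample $y_i$. All of these variables are independent. The $n$th *block* $z_n\in\mathcal X^{2m}$ contains the observations and reference samples from times $(n-1)m+1,\dots,nm$. An *increment* is a measurable function $g:\mathcal X^{2m}\to\mathbb R$. It has *degree* at most $j$ if it is a finite sum of bounded measurable functions of at most $j$ coordinates each. We write $\mathbb E_{p,q}$ for expectation over a block with reference samples from $p$ and observations from $q$.

> **Algorithm 1: Block CUSUM**
>
> **input:** increment $g$ and threshold $h\ge0$
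>
> **initialize** $Z_0=0$
>
> **for** $n=1,2,\dots$: set $Z_n=\max\{0,Z_{n-1}+g(z_n)\}$. If $Z_n>h$, set $T=mn$ and **exit**.

**Example II.1.** For a positive definite kernel $k$, let

$$g_k=k(x_1,x_2)+k(y_1,y_2)-k(x_1,y_2)-k(x_2,y_1).$$

The KCUSUM is Algorithm 1 with $m=2$ and the increment $g_k$ minus a positive constant. This increment has degree 2 when $k$ is bounded. ∎

As in [1], [3], performance is measured by

$$\operatorname{ARL2FA}=\mathbb E_\infty[T],\qquad \operatorname{ESADD}=\sup_{t\ge1}\operatorname{ess\,sup}\,\mathbb E_t\big[(T-t)^+\mid (x_i,y_i)_{i<t}\big].$$

Here $\mathbb E_t$ refers to a change at time $t$ and $\mathbb E_\infty$ to no change. We use two models.

In the *stationary model*, which is that of [1], the reference samples have law $p$. The observations have law $p$ before the change and law $q$ afterwards. Given $g$, let $W_g(\gamma)$ be the infimum of $\sup_{d(p,q)\ge\varepsilon}\operatorname{ESADD}$ over thresholds that give $\operatorname{ARL2FA}\ge\gamma$ for every $p$. An empty infimum is $\infty$. The *slope* of $g$ is $\liminf_{\gamma\to\infty}W_g(\gamma)/\log\gamma$. Let $s_m(\varepsilon)$ be the infimum of the slope over all increments.

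In the *switching model*, block $n$ has its own pair $(p_n,q_n)$ in place of $(p,q)$. We require $d(p_n,q_n)\ge\varepsilon$ in blocks that contain post-change observations. Let $W^*(\gamma)$ be the infimum of the worst-case ESADD over **all stopping times** that have $\operatorname{ARL2FA}\ge\gamma$ for every sequence $(p_n)$. Put $s_m^*(\varepsilon)=\liminf_{\gamma\to\infty}W^*(\gamma)/\log\gamma$.

A bound stated for $S_m(\varepsilon)$ holds for both $s_m(\varepsilon)$ and $s^*_m(\varepsilon)$. The next two propositions adapt standard CUSUM arguments to these models.

**Proposition II.2.** *Suppose that $|G|\le B$, that $\mathbb E_{p,p}[G]\le0$ for all $p$, and that $\mathbb E_{p,q}[G]\ge\eta>0$ whenever $d(p,q)\ge\varepsilon$. Run Algorithm 1 with $g=G-\eta/2$ and $h=(B^2/\eta)\log\gamma$. In both models,*

$$\operatorname{ARL2FA}\ge\gamma,\qquad \operatorname{ESADD}\le m+2m(h+B)/\eta .$$

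*In particular $S_m(\varepsilon)\le 2mB^2/\eta^2$.*

**Proposition II.3.** *Let $P$ be a mixture of laws $p^{\otimes2m}$. Let $Q$ be a mixture of laws $q^{\otimes m}\otimes p^{\otimes m}$ with $d(p,q)\ge\varepsilon$. Then $S_m(\varepsilon)\ge m/d_{\rm KL}(Q,P)$.*

*Proofs.* See the appendix. ∎

## III. Distances between distributions

The MMD of a bounded measurable kernel $k$ is given by

$$d_k(p,q)^2=\iint k\,d(q-p)\,d(q-p)=\mathbb E_{p,q}[g_k].$$

When its Hilbert space is separable, $d_k$ is a distance of the form in Section II. Subtracting $\varepsilon^2/2$ from $g_k$ in the bounds of [1, Section IV] gives a slope of $O(\|k\|_\infty^2\varepsilon^{-4})$.

A class of sets $\mathcal A$ generates the distance $d(p,q)=\sup_{A\in\mathcal A}|q(A)-p(A)|$. Its VC dimension is the largest number of points on which it realizes every membership pattern.

Our main example is the *half-space distance* on $\mathbb R^D$. Write $x=(u,\zeta)\in\mathbb R^{D-1}\times\mathbb R$ and

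$$\ell_\theta(x)=\zeta-\langle\theta,(u,1)\rangle,\qquad\theta\in\mathbb R^D.$$

Up to complementation, every open or closed half-space is a pointwise limit of sets $\{\ell_\theta>0\}$ with rational $\theta$. This countable class therefore generates the half-space distance. Its VC dimension is $D$ [18]. For $D=1$ the distance is that of Kolmogorov and Smirnov.

### A. Other related work

Later kernel detectors use long windows [6] or random features [7]. Change detection in the distance of a VC class goes back to [8]. For the Kolmogorov–Smirnov distance with known $p$, the detector of [5] has slope $O(\varepsilon^{-2})$ in the stationary model. None of these methods is confined to blocks of fixed length.

Lehmann [9] gave a fixed-degree statistic for the Cramér–von Mises distance on the line. The projection-averaging statistic of [10] has degree 3 in every dimension and is consistent against fixed continuous alternatives. By Theorem VI.2, for $D\ge2$ it cannot have a drift that is uniformly positive over changes of a given half-space distance.

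For general VC classes, the natural route to a fixed degree is sample compression. The first general scheme uses $2^{O(v)}$ points [11], and a recent one uses $O(v^2\log^2v)$ [12]. Theorem V.1 avoids compression and uses $v$ points. It starts from the vanishing polynomial used in algebraic proofs of the Sauer–Shelah lemma [13].

VC classes need not embed in Hilbert space with a margin [14], and the duality step in Theorem IV.2 resembles arguments in [15]. The idea of hiding a light component among heavier ones comes from lower bounds for closeness testing. In particular, Diakonikolas, Kane and Nikishkin [16] use components on the line that reveal nothing until they receive three samples, and [17] treats rectangles. Our construction for $D=1$ follows the idea of [16].

## IV. Limits of the Kernel CUSUM

All of our delay lower bounds come from one construction. Let $(\nu_+,\nu_-)$ be a random pair of distributions and put $\omega=(\nu_++\nu_-)/2$. For $\sigma\in\{+,-\}^j$, define

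$$E_\sigma=\mathbb E[\nu_{\sigma_1}\otimes\cdots\otimes\nu_{\sigma_j}],\qquad E_j=\mathbb E[\omega^{\otimes j}]=2^{-j}\sum_\sigma E_\sigma,$$

$$\chi_j=\max_\sigma\int\Big(\frac{dE_\sigma}{dE_j}-1\Big)^2dE_j .$$

Thus $\chi_j$ measures what $j$ points reveal about their labels. Write $\|\cdot\|$ for the total variation norm. Since $E_\sigma\le2^jE_j$,

$$\chi_j\le2^j\qquad\text{and}\qquad\chi_j\le2^j\max_\sigma\|E_\sigma-E_j\|.\tag{1}$$

**Theorem IV.1.** *If $d(\nu_+,\nu_-)\ge\delta$ almost surely and $0<\varepsilon\le\delta/2$, then*

$$S_m(\varepsilon)\ge\frac{2m^2}{\max_{1\le j\le2m}(8m\varepsilon/\delta)^{2j}\chi_j}.$$

*Proof.* Let $N=2m$, $K=2N$, $\alpha=\varepsilon/\delta$ and $\beta=(1-\alpha)/K$. Then $\alpha/\beta\le8m\varepsilon/\delta$. Take independent copies of the random pair, indexed by $0,\dots,K$, and set

$$\rho=\beta\sum_{a=1}^K\omega^a,\qquad p=\alpha\nu^0_-+\rho,\qquad q=\alpha\nu^0_++\rho,\qquad \bar p=\alpha\omega^0+\rho .$$

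We have $d(p,q)\ge\varepsilon$. Let $Q=\mathbb E[q^{\otimes m}\otimes p^{\otimes m}]$ and $P=\mathbb E[\bar p^{\otimes N}]$.

Under either law, each coordinate of the block first selects a copy. Let $\Pi$ be the partition of the coordinates according to the copy selected, with the names of the copies forgotten. Let $\bar P$ and $\bar Q$ be the joint laws of $\Pi$ and the block.

Fix a partition with $b$ cells. The probability that it occurs and copy $0$ is unused is

$$\pi_0(\Pi)=K(K-1)\cdots(K-b+1)\,\beta^N.$$

The probability that it occurs and its cell $I$ uses copy $0$ is $\pi_0(\Pi)c_I$, where

$$c_I=\frac{(\alpha/\beta)^{|I|}}{K-b+1}\le\frac{(8m\varepsilon/\delta)^{|I|}}{N}.$$

Given the selections, the cells are independent and cell $I$ has law $E_{|I|}$, with one exception. Under $\bar Q$, a cell that uses copy $0$ has law $E_{\sigma(I)}$, where $\sigma(I)$ marks observations by $+$ and reference samples by $-$.

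Put $L_I=dE_{\sigma(I)}/dE_{|I|}$. With respect to $\bigotimes_{I\in\Pi}E_{|I|}$, the density of $\bar P$ on $\Pi$ is at least $\pi_0(\Pi)$. The density of $\bar Q-\bar P$ is $\pi_0(\Pi)\sum_Ic_I(L_I-1)$. Under this product measure the terms $L_I-1$ are independent and centered. Hence

$$d_{\rm KL}(Q,P)\le\int\Big(\frac{d\bar Q}{d\bar P}-1\Big)^2d\bar P\le\sum_\Pi\pi_0(\Pi)\sum_{I\in\Pi}c_I^2\,\chi_{|I|}\le\frac1N\max_{j\le N}\Big(\frac{8m\varepsilon}{\delta}\Big)^{2j}\chi_j .$$

The last step uses $\sum_\Pi\pi_0(\Pi)\le1$ and $b\le N$. Proposition II.3 completes the proof. ∎

We can now identify the distances for which the bound of [1] is possible. Let $\Gamma$ be the infimum of $\|k\|_\infty$ over measurable positive definite kernels with $d\le d_k$, and let $\Gamma=\infty$ if no bounded kernel qualifies. Since $d$ is not identically zero, $\Gamma>0$.

**Theorem IV.2.** *For every fixed $m\ge2$,*

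$$\frac{\Gamma^2}{51200\,m^2}\le\liminf_{\varepsilon\to0}\varepsilon^4S_m(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^4S_m(\varepsilon)\le32\,m\,\Gamma^2 .$$

*Thus $S_m(\varepsilon)=O(\varepsilon^{-4})$ if and only if $d$ is dominated by the MMD of a bounded kernel.*

*Proof.* For the upper bound, apply Proposition II.2 with $G=g_k$, $B=4\|k\|_\infty$ and $\eta=\varepsilon^2$. The lower bound takes three steps.

*Reduction to finite sets.* For finite $J\subseteq\mathcal X$, let $\Gamma_J$ be the least value of $\|k\|_\infty$ among kernels on $J$ with $d\le d_k$ for distributions on $J$. We claim that $\Gamma\le\Gamma':=\sup_J\Gamma_J$.

Assume $\Gamma'<\infty$. By compactness of $[-\Gamma',\Gamma']^{\mathcal X\times\mathcal X}$, some kernel on $\mathcal X$, bounded by $\Gamma'$, has $d\le d_k$ for all finitely supported distributions. Let $\phi$ be a feature map for this kernel. For $f\in\mathcal F$, consider the map $\sum_xu_x\phi(x)\mapsto\sum_xu_xf(x)$ on finitely supported $u$ with sum zero. It is a well-defined linear functional of norm at most one. So there is a vector $e_f$ in the unit ball with

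$$f(x)-f(x')=\langle e_f,\phi(x)-\phi(x')\rangle.$$

Let $\psi$ be the projection of $\phi$ onto the closed span of the $e_f$. This span is separable, and each $\langle e_f,\psi(\cdot)\rangle$ equals $f$ plus a constant. Therefore $\psi$ is measurable. The kernel $\langle\psi(x),\psi(x')\rangle$ is measurable and bounded by $\Gamma'$, and its MMD dominates $d$ for all distributions. This proves the claim.

*Duality.* Fix $J$ with $\Gamma_J>0$. Regard $d$ as a seminorm on the vectors $u\in\mathbb R^J$ with sum zero. Let $\mathcal C$ be the convex hull of $\{uu^\top:d(u)=1\}$, and let $\kappa=\inf_{M\in\mathcal C}\|M\|_1$, using the entrywise norm. We show that $\kappa\le4/\Gamma_J$.

Suppose $\kappa>0$. Separating $\mathcal C$ from the open ball of radius $\kappa$ gives a symmetric matrix $R$, with entries in $[-1,1]$, such that $u^\top Ru\ge\kappa\,d(u)^2$ whenever $d(u)>0$. These vectors are dense, so the inequality holds for all $u$ with sum zero. Fix $o\in J$ and put

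$$k(x,x')=(R_{xx'}-R_{xo}-R_{ox'}+R_{oo})/\kappa .$$

For any $a\in\mathbb R^J$ we have $a^\top ka=u^\top Ru/\kappa$, where $u=a-(\sum_xa_x)\delta_o$. Hence $k$ is positive definite and $d\le d_k$ on $J$. It follows that $\Gamma_J\le4/\kappa$.

*A hard pair.* By the previous step, there is a random vector $u$ with finitely many values such that $d(u)=1$ and $M=\mathbb E[uu^\top]$ satisfies $\|M\|_1\le5/\Gamma_J$. Multiply $u$ by an independent random sign. Independently of $u$, draw $(a,b)\in J^2$ with probability $|M_{ab}|/\|M\|_1$. Set

$$\omega=\tfrac12\operatorname{Unif}(J)+\tfrac14(\delta_a+\delta_b),\qquad\nu_\pm=\omega\pm\tfrac\delta2u,$$

where the constant $\delta>0$ is small enough that $\nu_\pm$ are always distributions.

Then $d(\nu_+,\nu_-)=\delta$ and $\chi_1=0$. For $j=2$ we have $E_\sigma-E_2=\pm\delta^2M/4$ and $E_2(x,x')\ge|M_{xx'}|/(16\|M\|_1)$. Therefore

$$\chi_2\le\delta^4\|M\|_1^2\le25\,\delta^4/\Gamma_J^2.$$

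In Theorem IV.1, the terms with $j\ge3$ are $O(\varepsilon^6)$. Thus

$$\liminf_{\varepsilon\to0}\varepsilon^4S_m(\varepsilon)\ge\frac{2m^2\,\Gamma_J^2}{25\,(8m)^4}=\frac{\Gamma_J^2}{51200\,m^2}.$$

Take the supremum over $J$. ∎

At $m=2$, the theorem says that a KCUSUM with a well-chosen kernel is within an absolute constant of the best increment as $\varepsilon\to0$, whenever the exponent 4 is attainable.

## V. The Landmark CUSUM algorithm

To reach distances that no single kernel dominates, we let the data choose the kernel. A *landmark kernel* with $v$ landmarks is a jointly measurable family of positive definite kernels $k_w:\mathcal X^2\to[0,1]$, indexed by $w\in\mathcal X^v$.

> **Algorithm 2: Landmark CUSUM**
>
> **input:** a landmark kernel, block length $m\ge v+2$, and constants $\eta>0$, $h\ge0$
>
> In each block, let $G$ be the average of $g_{k_w}(x_1,x_2,y_1,y_2)$ over the $2^v$ choices $w_i\in\{x_{i+2},y_{i+2}\}$, $1\le i\le v$.
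>
> Run Algorithm 1 with increment $G-\eta/2$ and threshold $h$.

The function $G$ has degree at most $v+2$ and satisfies $|G|\le2$. With $\mu=(p+q)/2$,

$$\mathbb E_{p,q}[G]=\int d_{k_w}(p,q)^2\,d\mu^{\otimes v}(w).\tag{2}$$

In particular its mean is zero when $p=q$.

**Theorem V.1.** *Let $d$ be generated by a countable class $\mathcal A$ of measurable sets with VC dimension $v<\infty$. There is a landmark kernel with $v$ landmarks such that, for all $p$ and $q$,*

$$\int d_{k_w}(p,q)^2\,d\mu^{\otimes v}(w)\ge2^{-(3v+1)}\,d(p,q)^{2v+2}.$$

*Proof.* Let $n=v+1$. For $\mathbf x\in\mathcal X^n$, let $\pi(\mathbf x)\in\{0,1\}^n$ be the lexicographically first membership pattern that no set in $\mathcal A$ realizes on $\mathbf x$. Such a pattern exists by the definition of $v$. The map $\pi$ is measurable because $\mathcal A$ is countable.

For $w\in\mathcal X^v$ and $1\le j\le n$, partition $\mathcal X$ according to the value of

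$$x\mapsto\pi(w_1,\dots,w_{j-1},x,w_j,\dots,w_v).$$

There are at most $2^n$ cells. Let $k_{j,w}(x,x')$ be the indicator that $x$ and $x'$ share a cell, and define

$$k_w=\sum_{j=1}^n\lambda_jk_{j,w},\qquad\lambda_j=2^{j-n-1}.$$

Since $\sum_j\lambda_j<1$, this is a landmark kernel. Writing $\Delta=q-p$, we have $d_{k_{j,w}}(p,q)^2=\sum_C\Delta(C)^2$, where $C$ ranges over the cells.

Fix $A\in\mathcal A$. Put $a_i=1_A(x_i)-\frac12$ and $b_i=\pi_i(\mathbf x)-\frac12$. The set $A$ disagrees with $\pi(\mathbf x)$ in some coordinate, so $\prod_i(a_i+b_i)=0$ for every $\mathbf x$. Telescoping this product gives

$$-\prod_{i=1}^na_i=\sum_{j=1}^nt_j,\qquad t_j=b_j\prod_{i<j}(a_i+b_i)\prod_{i>j}a_i .\tag{3}$$

We have $|t_j|\le\lambda_j$. Moreover, $t_j$ does not contain $a_j$, so it depends on $x_j$ only through $\pi(\mathbf x)$. If the other coordinates are fixed at $w$, then $t_j$ is constant on each cell of the $j$th partition. Therefore

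$$\Big|\int t_j\,d\Delta(x_j)\Big|\le\lambda_j\sum_C|\Delta(C)|\le\lambda_j2^{n/2}\,d_{k_{j,w}}(p,q).\tag{4}$$

Now integrate (3) against $\Delta^{\otimes n}$. Since $\Delta(\mathcal X)=0$, the left side gives $-\Delta(A)^n$. On the right side, use (4) and $|\Delta|\le2\mu$ to obtain

$$|\Delta(A)|^n\le2^{v+n/2}\int\sum_j\lambda_j\,d_{k_{j,w}}(p,q)\,d\mu^{\otimes v}(w)\le2^{v+n/2}\Big(\int d_{k_w}(p,q)^2\,d\mu^{\otimes v}(w)\Big)^{1/2}.$$

The last step is the Cauchy–Schwarz inequality. The kernel does not depend on $A$, so we may square and take the supremum over $A$. ∎

**Example V.2.** For half-lines we have $v=1$. Each partition cuts the line at the landmark, and (2) is a Cramér–von Mises distance. Theorem V.1 thus extends that statistic to all countable VC classes. ∎

**Corollary V.3.** *Let $d$ be generated by a countable class of measurable sets. If its VC dimension $v$ is finite and $m\ge v+2$, then Algorithm 2 gives*

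$$S_m(\varepsilon)\le2^{6v+5}\,m\,\varepsilon^{-(4v+4)}.$$

*If its VC dimension is infinite, then $S_m(\varepsilon)=\infty$ for every $m$ and every $\varepsilon\le1/2$.*

*Proof.* The first claim follows from (2), Theorem V.1 and Proposition II.2.

For the second, take a shattered set of even size $n$. Let $\nu_+$ be uniform on a random half of it, and let $\nu_-$ be uniform on the other half. Then $d(\nu_+,\nu_-)=1$. Conditionally on its points being distinct, each $E_\sigma$ is uniform on tuples of distinct points. For fixed $j$, the probability of a repeated point tends to zero as $n\to\infty$. By (1), $\chi_j\to0$, and Theorem IV.1 applies. ∎

## VI. Half-spaces

In this section $d$ is the half-space distance on $\mathbb R^D$, with $D\ge1$. We first construct perfectly separated distributions that $D+1$ points can hardly tell apart.

**Lemma VI.1.** *There are random pairs $(\nu_+,\nu_-)$, indexed by $\Lambda>0$, such that $d(\nu_+,\nu_-)=1$ almost surely and, as $\Lambda\to\infty$,*

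$$\|E_\sigma-E_j\|\to0\qquad\text{for all } j\le D+1\text{ and }\sigma\in\{+,-\}^j.$$

*Proof.* Draw $\theta\sim\mathcal N(0,I_D)$ and an independent uniform sign $s$. Given these, let $\nu_\pm$ be the law of

$$\big(u,\ \langle\theta,(u,1)\rangle\pm s\,e^{-U}\big),$$

where $u\sim\mathcal N(0,I_{D-1})$ and $U\sim\operatorname{Unif}[\Lambda,2\Lambda]$ are independent. The hyperplane $\{\ell_\theta=0\}$ separates $\nu_+$ from $\nu_-$.

By taking marginals, it suffices to treat $j=D+1$. Condition on $u_1,\dots,u_{D+1}$, whose law does not depend on $\sigma$ or $\Lambda$. The vector of last coordinates is

$$\zeta=V\theta+\xi,\qquad\xi_i=s\,\sigma_ie^{-U_i},$$

where $V$ has rows $(u_i,1)$. Almost surely, all $D\times D$ minors of $V$ are nonzero. Hence $V$ has a left inverse $V^+$, and there is a vector $c$ with $c^\top V=0$ and no zero entry. The linear bijection $\zeta\mapsto(V^+\zeta,\langle c,\zeta\rangle)$ sends $\zeta$ to

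$$(\theta+V^+\xi,\ \langle c,\xi\rangle).$$

Since $\|\xi\|_\infty\le e^{-\Lambda}$ and $\theta$ is independent of $\xi$, this pair is within $o(1)$ in total variation of $(\theta,\langle c,\xi\rangle)$.

Because of $s$, the sign of $\langle c,\xi\rangle$ is uniform and independent of its modulus. To study the modulus, put $U_*=\min_iU_i$ and $R_i=U_i-U_*$. Then

$$\log|\langle c,\xi\rangle|=-U_*+\varphi(R),\qquad\varphi(R)=\log\Big|\sum_ic_i\sigma_ie^{-R_i}\Big|.$$

Given $R$, the variable $U_*$ is uniform on an interval of length $\Lambda-\max_iR_i$. The laws of $-U_*+\varphi(R)$ and $-U_*$ therefore differ in total variation norm by at most

$$2\,\mathbb E\min\Big\{1,\ \frac{|\varphi(R)|}{\Lambda-\max_iR_i}\Big\}.\tag{5}$$

We may write $R=\Lambda R^\circ$, where $R^\circ$ does not depend on $\Lambda$. Almost surely, $R^\circ$ has exactly one zero coordinate $i_*$, and all its coordinates are less than one. So $\varphi(R)\to\log|c_{i_*}|$, while the denominator in (5) tends to infinity. Thus (5) tends to zero.

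The conditional law of $\zeta$ is consequently within $o(1)$ of a law that does not depend on $\sigma$. Dominated convergence over the $u_i$ gives $\|E_\sigma-E_{\sigma'}\|\to0$ for all $\sigma,\sigma'$. The lemma follows, since $E_j$ is the average of the $E_\sigma$. ∎

**Theorem VI.2.** *For the half-space distance on $\mathbb R^D$ and $0<\varepsilon\le1$, the following hold.*

1. *Every increment of degree at most $D+1$ has infinite slope, for every block length.*
2. *If $2m\le D+1$ and $\varepsilon\le1/2$, then $S_m(\varepsilon)=\infty$.*
3. *If $12m\varepsilon\le1$, then $S_m(\varepsilon)\ge2m^2(12m\varepsilon)^{-(2D+4)}$.*
4. *If $m\ge D+2$, then Algorithm 2 with $D$ landmarks gives $S_m(\varepsilon)\le512\,m\,(34D)^{2D}\varepsilon^{-(2D+4)}$.*

*Proof.* For part 1, use Lemma VI.1 and put $Q=\mathbb E[\nu_+^{\otimes m}\otimes\nu_-^{\otimes m}]$ and $P=\mathbb E[\omega^{\otimes2m}]$. If $g$ has degree at most $D+1$, then $\int g\,dQ-\int g\,dP\to0$ as $\Lambda\to\infty$. If its slope were finite, Lemma A.1 and Jensen's inequality would give $\int g\,dP\le0$. Lemma A.1 would also bound $\int g\,dQ$ below by a positive constant independent of $\Lambda$. This is a contradiction.

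For parts 2 and 3, apply Theorem IV.1 with $\delta=1$ and let $\Lambda\to\infty$. By (1), the terms with $j\le D+1$ tend to zero, which proves part 2. Each remaining term is at most $(128m^2\varepsilon^2)^j\le(12m\varepsilon)^{2j}$. When $12m\varepsilon\le1$, this is largest at $j=D+2$, which proves part 3.

For part 4 we use the classical leave-one-out argument for support vectors [19]. Given finitely many points $w_i$, labels $\sigma_i=\pm1$ and $\tau>0$, let $\theta_\tau$ be the vector of least norm satisfying $\sigma_i\ell_\theta(w_i)\ge\tau$ for all $i$. Let $H_\tau=\{\ell_{\theta_\tau}>0\}$, or the empty set if the constraints are infeasible.

The condition $x\in H_\tau$ is semialgebraic in $(x,w,\tau)$. Its truth value is therefore constant for all small $\tau$, and $H_\tau$ has a pointwise limit $H(w,\sigma)$ as $\tau\downarrow0$. This limit is jointly measurable. For $w\in(\mathbb R^D)^D$, define

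$$k_w(x,x')=2^{-D}\sum_{\sigma\in\{\pm1\}^D}1_{H(w,\sigma)}(x)\,1_{H(w,\sigma)}(x').$$

Suppose $d(p,q)\ge\varepsilon$, and choose $A=\{\ell_{\theta^*}>0\}$ with $|\Delta(A)|\ge3\varepsilon/4$, where $\Delta=q-p$. Label points $+1$ in $A$ and $-1$ outside it. For any finite sample and all small $\tau$, adding $\tau$ to the last coordinate of $\theta^*$ gives a feasible vector. Hence $H$ agrees with $A$ on the sample.

By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, some set of at most $D$ constraints already determines $\theta_\tau$. One such set works along a sequence $\tau\downarrow0$. Every subsample that contains this set has the same $H$ as the full sample.

Among $n+1$ points, therefore, at most $D$ are misclassified when left out. For $n$ independent points from $\mu=(p+q)/2$, symmetry gives

$$\mathbb E\,\mu(H\triangle A)\le\frac{D}{n+1}.$$

Take $n=\lceil16D/\varepsilon\rceil\le17D/\varepsilon$. With probability at least $1/2$ we have $\mu(H\triangle A)\le\varepsilon/8$, and then $|\Delta(H)|\ge\varepsilon/2$.

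The set $H$ is also produced by one of the at most $n^D$ subsamples of size $D$. By a union bound, $D$ independent points with their true labels give $|\Delta(H)|\ge\varepsilon/2$ with probability at least $1/(2n^D)$. Hence

$$\int d_{k_w}(p,q)^2\,d\mu^{\otimes D}(w)\ge2^{-D}\cdot\frac{\varepsilon^2}{4}\cdot\frac1{2n^D}\ge\frac{\varepsilon^{D+2}}{8(34D)^D}.$$

Now apply (2) and Proposition II.2 with $B=2$. ∎

Parts 3 and 4 show that $S_m(\varepsilon)$ has order exactly $\varepsilon^{-(2D+4)}$ for each fixed $m\ge D+2$. Since the generating class has VC dimension $D$, part 1 shows that the number of landmarks in Theorem V.1 cannot be reduced for any $v\ge1$.

Part 3 also allows the block length to grow. It implies that recovering the KCUSUM rate $O(\varepsilon^{-4})$ requires $m=\Omega(\varepsilon^{-D/(D+1)})$.

Some restriction on $m$ is needed for such lower bounds. If $m$ is a large enough multiple of $D/\varepsilon^2$, uniform convergence gives a test on one block with both error probabilities at most $1/4$. Applying Proposition II.2 to its indicator minus $1/4$ gives $S_m(\varepsilon)=O(D/\varepsilon^2)$.

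## VII. Conclusion

Among CUSUM procedures on blocks of fixed length, the $\varepsilon^{-4}\log\gamma$ bound of Flynn and Yoo is optimal, and it extends only to distances dominated by the MMD of a bounded kernel. A countable class of sets with VC dimension $v$ can still be monitored with an increment of degree $v+2$. Half-spaces show that this degree, and a delay exponent linear in $v$, are unavoidable in the worst case.

Three questions remain open. For the worst class of VC dimension $v\ge1$, we have only placed the exponent between $2v+4$ and $4v+4$. For half-spaces, we have not determined whether $S_m(\varepsilon)$ is finite when $(D+1)/2<m<D+2$. Finally, the kernel in Theorem V.1 requires finding a missing pattern on $v+1$ points, and we have not studied the cost of doing so.

## Appendix

**Lemma A.1.** *Suppose an increment $g$ has finite slope $s$, and some pair satisfies $d(p,q)\ge\varepsilon$. Then $g$ is bounded above, and there is $r>0$ such that*

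$$\mathbb E_{p,p}[e^{rg}]\le1\ \text{ for all }p,\qquad s\,r\,\mathbb E_{p,q}[g]\ge m\ \text{ whenever }d(p,q)\ge\varepsilon.$$

*Proof.* If $p$ is the empirical measure of the coordinates of $z$, a block equals $z$ with probability at least $(2m)^{-2m}$. If $g$ were unbounded above, every threshold would thus have $\operatorname{ARL2FA}\le m(2m)^{2m}$ for some $p$. So $B=\sup g$ is finite. Also $B>0$, since otherwise there is never an alarm.

The set of $\lambda\ge0$ such that $\mathbb E_{p,p}[e^{\lambda g}]\le1$ for all $p$ contains zero and is closed. It is bounded, by the same choice of $p$ applied to a point with $g(z)>0$. Let $r$ be its maximum.

Fix $\lambda>r$ and choose $p$ with $\psi=\log\mathbb E_{p,p}[e^{\lambda g}]>0$. Under the tilted block law with density $e^{\lambda g-\psi}$, the increment is integrable. Its mean $a$ is positive, because $\lambda a-\psi$ is a relative entropy.

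Let $c$ be the first index at which the partial sum $\Sigma_c$ of the increments exceeds $h$. Let $n=\lceil2(h+B)/a\rceil$. By Wald's identity and Markov's inequality, $c\le n$ has tilted probability at least $1/2$. Changing measure back,

$$\mathbb P_\infty(c\le n)=\mathbb E_{\rm tilt}\big[e^{-\lambda\Sigma_c+c\psi};\,c\le n\big]\ge\tfrac12e^{-\lambda(h+B)}.$$

Successive groups of $n$ blocks are independent, so $\operatorname{ARL2FA}\le2mn\,e^{\lambda(h+B)}$. Any admissible thresholds must therefore satisfy $h\to\infty$ and $\log\gamma\le(\lambda+o(1))h$ as $\gamma\to\infty$.

Next fix a pair with $d(p,q)\ge\varepsilon$, a change at time 1, and $b>\max\{0,\mathbb E_{p,q}[g]\}$. Truncating $g$ from below can only hasten the alarm, so we may assume it is bounded with mean less than $b$. The strong law of large numbers gives $\limsup_nn^{-1}\max_{j\le n}Z_j<b$ almost surely. Hence $\operatorname{ESADD}\ge(1-o(1))mh/b$.

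Combining the two estimates gives $s\ge m/(\lambda b)$. Let $\lambda\downarrow r$ and $b\downarrow\max\{0,\mathbb E_{p,q}[g]\}$. Since $s$ is finite, both limits are positive, and the claim follows. ∎

*Proof of Proposition II.2.* Let $r=\eta/B^2$. Before the change, Hoeffding's lemma gives $\mathbb E[e^{rg(z_n)}]\le1$ for every $n$. Define $R_0=0$ and $R_n=(1+R_{n-1})e^{rg(z_n)}$. Under no change, $R_n-n$ is a supermartingale. At the alarm, $R_n\ge e^{rh}=\gamma$. Optional stopping and Fatou's lemma give $\mathbb E_\infty[T/m]\ge\gamma$.

After a change at time $t$, the first complete post-change block begins by time $t+m-1$. From that block on, the increments are independent of each other and of the past. They are at most $B$ and have means at least $\eta/2$. By optional stopping, their sum exceeds $h$ after at most $2(h+B)/\eta$ blocks on average. The CUSUM statistic is at least this sum, which gives the delay bound. ∎

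*Proof of Proposition II.3.* Write $\kappa=d_{\rm KL}(Q,P)$ and assume $\kappa<\infty$. If $g$ has finite slope $s$, then Lemma A.1 and the variational inequality for relative entropy give

$$m\le s\int rg\,dQ\le s\Big(\kappa+\log\int e^{rg}\,dP\Big)\le s\kappa .$$

This proves the bound for $s_m$.

For $s^*_m$, let $T$ have $\operatorname{ARL2FA}\ge\gamma$ and $\operatorname{ESADD}\le W$ in every switching scenario. Draw the distributions of the blocks independently from the two mixtures, with the change at the start of a block. The blocks are then i.i.d. with law $P$ before the change and law $Q$ after it. Both performance bounds survive this averaging.

The stopping time $T'=\lceil T/m\rceil$ has mean at least $\gamma/m$ under no change. For a change at block $n$, it satisfies

$$\mathbb E[(T'-n+1)^+\mid z_1,\dots,z_{n-1}]\le1+W/m.$$

Lorden's lower bound [3, Theorem 3] states that, for $0<\kappa<\infty$, a stopping time with mean at least $\gamma'$ under no change has worst-case delay at least $(1-o(1))\log\gamma'/\kappa$ in this sense, as $\gamma'\to\infty$. Hence $s^*_m(\varepsilon)\ge m/\kappa$. If $\kappa=0$, then $P=Q$ and $1+W/m\ge\gamma/m$, so $s^*_m(\varepsilon)=\infty$. ∎

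## References

[1] T. Flynn and S. Yoo. Change detection with the kernel cumulative sum algorithm. arXiv:1903.01661, 2019.

[2] E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

[3] G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 42, 1971.

[4] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

[5] S. Shekhar and A. Ramdas. Sequential change detection via backward confidence sequences. arXiv:2302.02544, 2023.

[6] S. Wei and Y. Xie. Online kernel CUSUM for change-point detection. arXiv:2211.15070, 2022.

[7] F. Kalinke and S. Gavioli-Akilagun. Optimal online change detection via random Fourier features. arXiv:2505.17789, 2025.

[8] D. Kifer, S. Ben-David and J. Gehrke. Detecting change in data streams. *VLDB*, 2004.

[9] E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.*, 22, 1951.

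[10] I. Kim, S. Balakrishnan and L. Wasserman. Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.*, 48, 2020.

[11] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 63, 2016.

[12] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

[13] R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity*, 6, 1997.

[14] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3, 2002.

[15] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combin. Probab. Comput.*, 18, 2009.

[16] I. Diakonikolas, D. M. Kane and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*, 2015.

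[17] I. Diakonikolas, D. M. Kane and S. Liu. Testing closeness of multivariate distributions via Ramsey theory. *STOC*, 2024.

[18] R. S. Wenocur and R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Math.*, 33, 1981.

[19] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
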